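\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Fluctuation-Dissipation and Measurement Back Action without Probability: Worst-Case Limits for Nonlinear Hamiltonian Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a classical device can imitate a prescribed causal system, such as a resistor or an amplifier. The device may be any smooth Hamiltonian system on a finite-dimensional Euclidean phase space, nonlinear and externally powered. Its initial state is known only to lie in a ball or in a product of discs. For a sampled linear system on a finite horizon, we show that the least worst-case error depends only on the antisymmetric part of the response matrix, and we compute it in every quadratic norm. For smooth sampled nonlinear systems, a matrix inequality decides which causal ellipsoidal noise bounds can be met in the limit of small balls. We also prove a sharp Heisenberg-type relation between the worst-case error and back action of every Hamiltonian position measurement. The lower bounds come from symplectic topology. For linear systems and for measurements, we show that their mean-square versions, with Gibbs-distributed initial states, are false.
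\end{abstract}

\section{Introduction}

Sensors and controllers are built from parts that obey the laws of mechanics, and one would like to know what this implies about their performance. Sandberg, Delvenne, and Doyle \cite{SDD06,SDD11} proposed to answer this by approximating ideal components with lossless systems. They showed that uncertainty in the initial state of the approximation reappears as Johnson-Nyquist noise, and as a trade-off between the precision and the back action of a measurement. Their trade-offs were derived for particular devices, which leaves open whether a better nonlinear design with an energy supply can avoid them. They also named the role of probability as their main unresolved issue.

In this paper, we show that the two questions have a common answer. There are limits that hold for all Hamiltonian devices, and they are statements about the worst case. We assume only that the phase space is $\R^{2n}$, with $n$ arbitrary, and that the initial state may be anywhere in a ball of radius $r$, or in a product of discs of radius $r$.

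Let $G$ be the response matrix of a sampled causal linear system, and let $\pm i\lambda_1,\pm i\lambda_2,\ldots$, with $\lambda_1\geq\lambda_2\geq\cdots>0$, be the nonzero eigenvalues of $G-G^T$. We prove that the least squared error with which a device can imitate $G$, in the worst case over inputs and initial states, is
\begin{equation*}
r^2\lambda_1\quad\text{for the ball},\qquad r^2(\lambda_1+\lambda_2+\cdots)\quad\text{for the product of discs}.
\end{equation*}
For a smooth sampled nonlinear system, we obtain a necessary and sufficient fluctuation-dissipation inequality in the limit of small balls. It holds along every trajectory, however far from equilibrium. For position measurements, we prove that the worst-case error $\epsilon$ and the worst-case momentum disturbance $\eta$, if finite, satisfy $\epsilon\eta\geq\pi r^2/4$. The constant is sharp. With a Gibbs-distributed initial state, on the other hand, the mean-square errors in the linear and measurement problems can be made arbitrarily small.

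The classical relations of Kubo \cite{Kubo} and Bochkov and Kuzovlev \cite{BK} cover nonlinear systems, but assume thermal equilibrium and give no noise floor for devices with an unobserved power supply. Theurel \cite{Theurel} derived a mean-square precision-disturbance relation for a specified Hamiltonian coupling, and suggested that it may be general. Our results show in which sense it is. The inequalities we find have the form of known quantum limits \cite{Caves,Clerk,FHR,BLW}, and such limits have been reproduced classically for linear dynamics \cite{BRS}. Gromov's non-squeezing theorem has been applied to the uncertainty of a state by de Gosson \cite{deGosson}, who also proposed polar duality as an uncertainty principle, and by Hsiao and Scheeres \cite{HS}. Symplectic topology has also been used to bound the error of a particular model of joint measurement \cite{EPZ}, and the distance from a pair of functions to a commuting pair on the same phase space \cite{BEP}. To our knowledge, sharp limits over all couplings to an uncertain device are new. The embedding theorems we use are not ours. Our contribution is the reduction to them, together with the devices that meet the bounds.

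These devices are time-varying and work on sampled signals, and we do not bound their energy consumption. For norms that are not quadratic, we determine the least error for the ball only within a factor $\sqrt2$. The constructions for general norms use the recent preprint \cite{OpenAI}. No lower bound depends on it.

The paper is organized as follows. Section~\ref{sec:devices} defines the devices, and Section~\ref{sec:embed} solves a static embedding problem. In Section~\ref{sec:inter}, we reduce approximation and measurement to that problem. Sections~\ref{sec:linear}, \ref{sec:back}, and \ref{sec:nonlinear} treat linear systems, measurements, and nonlinear systems. Section~\ref{sec:random} returns to probability.

\section{Hamiltonian Devices}
\label{sec:devices}

We consider input-output Hamiltonian systems \cite{vdS}
\begin{equation}
\dot z=J\nabla_zH(t,z,u(t)),\qquad y(t)=-\nabla_uH(t,z,u(t)),\qquad
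J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},
\label{eq:device}
\end{equation}
where $t\in[0,\tau]$, $z=(a,b)\in\R^n\times\R^n$, and $u(t),y(t)\in\R^m$. The conjugate pair $z_j=(a_j,b_j)$ is called a \emph{mode}. We write $|\cdot|$ for the Euclidean norm, and $\{f,g\}=f'Jg'^T$ for the matrix of Poisson brackets of two vector-valued functions with Jacobians $f'$ and $g'$.

\begin{definition}
A \emph{device} is a system (\ref{eq:device}), of any order, such that $H$ is smooth on each interval of a finite partition of $[0,\tau]$ and no solution escapes to infinity, forward or backward in time. It is \emph{linear} if $H$ is a quadratic form in $(z,u)$.
\end{definition}

For smooth inputs, the energy $H+u^Ty$ changes at the rate $u^T\dot y+\partial_tH$. A time-invariant device is thus lossless with work rate $u^T\dot y$. Time dependence models an ideal power supply.

\begin{example}
The lossless/causal systems of \cite{SDD06} are $\dot x=J_0x+B_0u$, with $J_0=-J_0^T$, scalar input, and output $B_0^Tx$. If $J_0$ is invertible, put $x=Mz$, where $MJM^T=J_0$. Then $H=\frac12|x|^2-uB_0^TJ_0^{-1}x$ gives a linear device with the same dynamics and $\dot y=B_0^Tx$.
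\end{example}

\subsection{Uncertain initial states}

The initial state is an unknown point of one of the sets
\begin{equation*}
\cB(r)=\Big\{z:\sum_j|z_j|^2\leq r^2\Big\},\qquad \cP(r)=\Big\{z:\max_j|z_j|\leq r\Big\}.
\end{equation*}
We write $\cK(r)$ for either. Centering the sets at the origin is no restriction, since $H$ is arbitrary.

To interpret $r$, suppose that before the experiment the device has the energy
\begin{equation}
U(z)=\frac12\sum_j\omega_j|z_j|^2,\qquad 0<\omega_j\leq\Omega.
\label{eq:energy}
\end{equation}
If we know only that $U\leq E$, then every state in $\cB(r)$ with $r^2=2E/\Omega$ is possible. If we know only that each mode has energy at most $T$, then every state in $\cP(r)$ with
\begin{equation}
r^2=2T/\Omega
\label{eq:temp}
\end{equation}
is possible. The latter is a deterministic form of equipartition, with Boltzmann's constant included in $T$. Both descriptions are exact when all $\omega_j=\Omega$.

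\subsection{Sampled behavior}

Divide $[0,\tau]$ into $N$ intervals of length $\Delta$. On the $k$th interval, apply the constant input $u_k/\Delta$ and record the mean value $Y_k$ of the output. Stack the samples into vectors $u$ and $Y(u,z)$ in $\R^d$, $d=mN$, where $z$ is the initial state. For a suitable piecewise constant matrix $V(t)$, this reads
\begin{equation}
u(t)=V(t)u,\qquad Y(u,z)=\int_0^\tau V(t)^Ty(t)\,dt.
\label{eq:sample}
\end{equation}

The system to be imitated is a smooth map $G:\R^d\to\R^d$. It is \emph{causal} if its block $G_k$ depends only on $u_1,\ldots,u_k$. It need not be passive.

\begin{definition}
The \emph{noise} of the device and the \emph{dissipation matrix} of $G$ are
\begin{equation*}
e(u,z)\triangleq Y(u,z)-G(u),\qquad \Theta(u)\triangleq G'(u)-G'(u)^T.
\end{equation*}
\end{definition}

The second name comes from the time-invariant linear case. If $\hat g$ is the transfer function from $u$ to $\dot y$, then the continuous-time analogue of $\Theta$ has the symbol $(\hat g+\hat g^*)/(i\omega)$, and $\hat g+\hat g^*$ determines the absorbed power.

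We build devices from \emph{moves}. A move in the $k$th interval is a Hamiltonian $h(t,z,u_k)$ that acts for unit time and adds $-\int_0^1\nabla_{u_k}h\,dt$ to $Y_k$. It is carried out on a subinterval $[t_0,t_0+\delta]$ by $H(t,z,v)=\delta^{-1}h((t-t_0)/\delta,z,\Delta v)$. Any finite sequence of moves therefore fits in one sampling interval.

\section{A Static Embedding Problem}
\label{sec:embed}

Fix a norm $\|\cdot\|$ on $\R^d$, and let $\|\cdot\|_*$ be its dual. We need four results from symplectic topology. All embeddings are symplectic, between spaces of equal dimension, and defined on a neighborhood of the set in question.

\begin{itemize}
\item[(F1)] If $\cB(r)$ embeds in $D\times\R^{2n-2}$, where $D$ is a disc or a rectangle in the plane of one mode, then $D$ has area at least $\pi r^2$ \cite{Gromov}.
\item[(F2)] If $\cP(r)$ embeds in $\{\sum_j\mu_j|z_j|^2\leq\gamma\}$, where all $\mu_j>0$, then $\gamma\geq r^2\sum_j\mu_j$. This follows from \cite[II, Propositions 4 and 5]{EH}, and is a case of \cite[Theorem 1.18]{GH}.
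\item[(F3)] An embedding of $\cK(r)$ agrees on $\cK(r)$ with the time-one map of a compactly supported time-dependent Hamiltonian \cite{EH}, \cite[Appendix A]{Schlenk}.
\item[(F4)] If $\alpha,\beta>0$ and $\alpha\beta>\pi r^2/4$, then $\cB(r)\subset\R^{2d}$ embeds in $\{\|a\|\leq\alpha,\ \|b\|_*\leq\beta\}$. For general norms this is proved in \cite{OpenAI}. For the maximum norm and its dual it is elementary \cite{LMS}.
\end{itemize}

\begin{definition}
For an antisymmetric $d\times d$ matrix $\Theta$, let
\begin{equation}
\nu_\cK(\Theta)\triangleq\inf\max_{z\in\cK(1)}\|C\Psi(z)\|,
\label{eq:nu}
\end{equation}
where the infimum is over all $n$, all $d\times2n$ matrices $C$ with $CJC^T=-\Theta$, and all symplectomorphisms $\Psi$ of $\R^{2n}$.
\end{definition}

Since $\Psi(rz)/r$ is also symplectic, replacing $\cK(1)$ by $\cK(r)$ multiplies the infimum by $r$.

\begin{proposition}
\label{prop:nu}
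\begin{itemize}
\item[(a)] Let $\|e\|^2=e^TWe$ with $W>0$, and let $\pm i\lambda_j$, with $\lambda_1\geq\lambda_2\geq\cdots>0$, be the nonzero eigenvalues of $W\Theta$ (put $\lambda_1=0$ if $\Theta=0$). Then
\begin{equation*}
\nu_\cB(\Theta)^2=\lambda_1,\qquad\nu_\cP(\Theta)^2=\sum_j\lambda_j,
\end{equation*}
and both values are attained with $\Psi$ the identity.
\item[(b)] For any norm, let $\theta=\max\{v^T\Theta w:\|v\|_*\leq1,\ \|w\|_*\leq1\}$. Then
\begin{equation*}
\pi\theta/4\leq\nu_\cB(\Theta)^2\leq\pi\theta/2.
\end{equation*}
\end{itemize}
\end{proposition}

\begin{proof}
We may assume $\Theta\neq0$.

(a) Take $C$ and $\Psi$ as in (\ref{eq:nu}). Let $\gamma$ and $\Gamma$ be the maxima of $\|C\Psi\|^2$ and $|\Psi|^2$ on $\cK(1)$. For $\delta>0$, put $M_\delta=C^TWC+\delta I$. Then $\Psi$ embeds $\cK(1)$ in the ellipsoid $z^TM_\delta z\leq\gamma+\delta\Gamma$. By Williamson's theorem, a linear symplectic change of coordinates turns $z^TM_\delta z$ into $\sum_j\mu_j|z_j|^2$, where $\pm i\mu_j$ are the eigenvalues of $JM_\delta$. By (F1) and (F2), $\gamma+\delta\Gamma$ is at least $\max_j\mu_j$ for $\cB$, and at least $\sum_j\mu_j$ for $\cP$. Now let $\delta\to0$. The nonzero eigenvalues of $JC^TWC$ are those of $WCJC^T=-W\Theta$, which gives the lower bounds.

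For attainment, order the coordinates mode by mode, and let $J_2$ be the matrix $J$ for one mode. The normal form of antisymmetric matrices gives $-W^{1/2}\Theta W^{1/2}=Q\diag(\lambda_jJ_2)Q^T$ with $Q^TQ=I$. The matrix
\begin{equation}
C=W^{-1/2}Q\diag\big(\sqrt{\lambda_j}\,I_2\big)
\label{eq:Copt}
\end{equation}
satisfies $CJC^T=-\Theta$ and $\|Cz\|^2=\sum_j\lambda_j|z_j|^2$.

(b) The lower bound is the argument of \cite{GO}. Let $v,w$ attain $\theta$. The linear functions $w^TCz$ and $v^TCz/\theta$ have bracket one, so they form a mode of a linear canonical coordinate system. If $\|C\Psi\|^2\leq\gamma$ on $\cB(1)$, this mode is confined to a rectangle of area $4\gamma/\theta$. Hence $\gamma\geq\pi\theta/4$ by (F1).

For the upper bound, take $Cz=b-\frac12\Theta a$, for which $CJC^T=-\Theta$. By (F3) and (F4), applied to the dual norm, we can map $\cB(1)$ into $\{\|a\|_*\leq\alpha,\ \|b\|\leq\beta\}$ whenever $\alpha\beta>\pi/4$. On this set $\|Cz\|\leq\beta+\theta\alpha/2$, and the infimum of the right-hand side is $\sqrt{\pi\theta/2}$.
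\end{proof}

\section{Interconnections and Readouts}
\label{sec:inter}

Couple an object with state $x\in\R^{2s}$ to a device with state $z\in\R^{2n}$, and let them interact. The final positions of some pointers are then functions of the initial state $(x,z)$, of the following kind.

\begin{definition}
A \emph{readout} is a smooth vector-valued function $f$ on a phase space such that $\{f,f\}=0$ and each component of $f$ has a complete Hamiltonian flow.
\end{definition}

The positions form a readout, and so do the momenta. The composition of a readout with a symplectomorphism is again a readout.

We want to bound how well a readout $f(x,z)$ can approximate given observables $A(x)$ of the object. Non-squeezing does not apply directly to the error $f-A$, because its brackets contain the terms $\{f,A\}$, which depend on the interaction. We remove these terms by comparing $f$ with a mirror image of the object that takes no part in the interaction. Similar doublings are familiar in quantum measurement \cite{TC}.

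\begin{proposition}
\label{prop:readout}
Let $A:\R^{2s}\to\R^d$ be smooth, let $x_0\in\R^{2s}$, and put $\Theta=\{A,A\}(x_0)$. There is a constant $c$, depending only on $A$, $x_0$, and the norm, such that the following holds for every $n$ and every readout $f:\R^{2s}\times\R^{2n}\to\R^d$.
\begin{itemize}
\item[(a)] If $A$ is linear, then for all $r>0$ and $\sigma\geq1$,
\begin{equation*}
\max_{|x-x_0|\leq c\sigma r,\ z\in\cK(r)}\|f(x,z)-A(x)\|\geq r\nu_\cK(\Theta)-cr/\sigma.
\end{equation*}
\item[(b)] In general, for $0<r\leq1$,
\begin{equation*}
\max_{|x-x_0|\leq cr^{2/3},\ z\in\cK(r)}\|f(x,z)-A(x)\|\geq r\nu_\cK(\Theta)-cr^{4/3}.
\end{equation*}
\end{itemize}
\end{proposition}

\begin{proof}
After translating $x$ and subtracting a constant from both $f$ and $A$, we have $x_0=0$ and $A(0)=0$. Let $A_1=A'(0)$. Enlarge the phase space by a mirror state $\bar x\in\R^{2s}$ with $\{\bar x,\bar x\}=-J$, and by a register $(\xi,\chi)\in\R^d\times\R^d$ with the standard brackets.

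Let $\Psi$ be the time-one map of the Hamiltonian $\chi^Tf(x,z)$. Along its flow, $\chi$ and $\bar x$ are constant. The pair $(x,z)$ follows a linear combination of complete commuting vector fields, each of which conserves $f$. Hence $\Psi$ is a symplectomorphism of the enlarged space, and it sends $\xi$ to $\xi+f(x,z)$. The linear function $C=\xi-A_1\bar x$ has the bracket matrix $-A_1JA_1^T=-\Theta$, and
\begin{equation}
C\circ\Psi=\big[f(x,z)-A(x)\big]+\big[A(x)-A_1x\big]+\big[\xi+A_1(x-\bar x)\big].
\label{eq:split}
\end{equation}

For $\sigma\geq1$, define $w=(w_1,w_2,w_3,w_4)$ by
\begin{equation*}
w_1=\frac{x+\bar x}{2\sigma},\qquad w_2=\sigma J(x-\bar x),\qquad w_3=\sigma\xi,\qquad w_4=\frac\chi\sigma.
\end{equation*}
We have $\{w_1,w_1\}=\{w_2,w_2\}=0$ and $\{w_1,w_2\}=JJ^T=I$, so $(w,z)$ are linear canonical coordinates. By (\ref{eq:nu}), the norm of (\ref{eq:split}) is at least $r\nu_\cK(\Theta)$ at some point $(w,z)$ of the set $\cK(r)$ in these coordinates. At that point $z\in\cK(r)$ and $|w|\leq\ell r$, where $\ell=\sqrt{2s+d}$. It follows that
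\begin{equation*}
|\xi|\leq\ell r/\sigma,\qquad|x-\bar x|\leq\ell r/\sigma,\qquad|x|\leq2\ell\sigma r.
\end{equation*}
The last term of (\ref{eq:split}) is thus $O(r/\sigma)$. For linear $A$ the middle term vanishes, which proves (a). For (b), take $\sigma=r^{-1/3}$. The middle term is then $O(|x|^2)=O(r^{4/3})$. None of the constants involves $f$ or $n$.
\end{proof}

Imitating a dissipative system is a problem of this type. Connect the device (\ref{eq:device}) to a \emph{signal generator} with state $x=(q,p)\in\R^{2d}$, by using the joint Hamiltonian $H(t,z,V(t)q)$. Then $q$ is constant and $\dot p=V(t)^Ty(t)$. The final momentum of the generator,
\begin{equation}
f(q,p,z)=p+Y(q,z),
\label{eq:generator}
\end{equation}
is therefore a readout. For $A(q,p)=p+G(q)$ we obtain
\begin{equation}
f-A=e(q,z),\qquad\{A,A\}=G'(q)-G'(q)^T=\Theta(q).
\label{eq:key}
\end{equation}
A device that imitates $G$ thus measures the observables $p+G(q)$ jointly, and dissipation is their failure to commute. This argument works for any piecewise smooth $V(t)$ in (\ref{eq:sample}), and it does not use causality of $G$.

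\section{Hamiltonian Approximations of Linear Systems}
\label{sec:linear}

The next theorem is a fluctuation-dissipation theorem for arbitrary devices. It says that the least possible noise is a function of the dissipation matrix alone.

\begin{theorem}
\label{thm:linear}
Let $G$ be a sampled causal linear system, and let $\Theta=G-G^T$. For every norm, every $r>0$, and $\cK=\cB$ or $\cP$,
\begin{equation}
\inf_{\text{\rm devices}}\ \sup_{u\in\R^d,\ z\in\cK(r)}\|e(u,z)\|=r\nu_\cK(\Theta).
\label{eq:fdt}
\end{equation}
In particular, let $\|e\|^2=e^TWe$, with $\lambda_j$ as in Proposition~\ref{prop:nu}. Then the least worst-case value of $\|e\|^2$ is $r^2\lambda_1$ for $\cB(r)$ and $r^2\sum_j\lambda_j$ for $\cP(r)$, and a linear device attains both.
\end{theorem}

\begin{proof}
For the lower bound, apply Proposition~\ref{prop:readout}(a) to (\ref{eq:key}) and let $\sigma\to\infty$.

For the upper bound, let $CJC^T=-\Theta$, and let $C_k$ be the $k$th block row of $C$. In the $k$th interval, make the move
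\begin{equation}
h=-u_k^TC_kz-\tfrac12u_k^TG_{kk}u_k,
\label{eq:linmove}
\end{equation}
under which $\dot z=-JC_k^Tu_k$. With initial state $z$, the output is
\begin{equation*}
Y_k=C_kz+\sum_{j<k}\Theta_{kj}u_j+\tfrac12\Theta_{kk}u_k+\tfrac12(G_{kk}+G_{kk}^T)u_k.
\end{equation*}
Causality gives $\Theta_{kj}=G_{kj}$ for $j<k$, so $Y=Gu+Cz$. By (F3), any symplectomorphism $\Psi$ can be applied to $\cK(r)$ beforehand, by a move that does not involve the input. The noise is then $C\Psi(z)$ for every $u$. Taking the infimum over $C$ and $\Psi$ proves (\ref{eq:fdt}). The last statement follows from Proposition~\ref{prop:nu}(a).
\end{proof}

The device (\ref{eq:linmove}) recovers $G$ from the causal part of $\Theta$, and is a sampled version of the construction in \cite{SDD06}. Proposition~\ref{prop:readout}(a) also shows that unbounded inputs are not essential. Inputs of size $O(\sigma r)$ force the bound up to a term $O(r/\sigma)$.

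\subsection{Johnson-Nyquist noise}

Consider a resistor $\dot y=\rho u$, $y(0)=0$, with current $u$, voltage $\dot y$, and resistance $\rho>0$. Choose $M$ distinct positive multiples $\varpi_l$ of $2\pi/\tau$. They occupy the bandwidth $B=M/\tau$, and we call their mean $\bar\varpi$. Let the entries of $V(t)$ be $\sqrt{2/\tau}\cos\varpi_lt$ and $\sqrt{2/\tau}\sin\varpi_lt$. The resistor then has a dissipation matrix with diagonal blocks $-(2\rho/\varpi_l)J_2$.

The noise voltage in the band is $v(t)=\dot V(t)e$, and $\int_0^\tau v^2dt=e^TWe$ for $W=\diag(\varpi_l^2I_2)$. The numbers $\lambda_j$ are therefore $2\rho\varpi_l$. Proposition~\ref{prop:readout} applies to this $V(t)$ as well, and with (\ref{eq:temp}) it gives
\begin{equation*}
\sup_{u,\ z\in\cP(r)}\frac1\tau\int_0^\tau v(t)^2dt\geq4T\rho B\cdot\frac{\bar\varpi}{\Omega}
\end{equation*}
for every device. The factor $4T\rho B$ is the Johnson-Nyquist formula. In the worst case, no design can improve on it by more than the ratio of the highest internal frequency to the mean signal frequency.

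\subsection{Peak noise}

Linear devices need not be optimal in other norms. The sampled resistor has $\Theta_{kj}=\rho\,\mathrm{sign}(k-j)$. In the maximum norm, $\theta=\rho$ for all $N\geq2$. For $\cB(r)$, the least squared peak noise therefore lies between $\pi\rho r^2/4$ and $\pi\rho r^2/2$, whatever the number of samples.

A linear device with bounded noise has $Y=Gu+Cz$. Since (\ref{eq:generator}) is a readout, $CJC^T=-\Theta$, and hence $CC^T\pm i\Theta=C(I\mp iJ)C^T\geq0$. Thus $\Tr CC^T$ is at least the sum of the moduli of the eigenvalues of $\Theta$. These are explicit, since $\Theta$ is skew-circulant. The squared peak noise is at least
\begin{equation*}
\frac{r^2}N\Tr CC^T\geq\frac{\rho r^2}N\sum_{j=1}^N\Big|\cot\frac{(2j-1)\pi}{2N}\Big|\sim\frac2\pi\rho r^2\log N.
\end{equation*}
Here nonlinear devices are better than linear ones by an unbounded factor.

\section{Back Action of Nonlinear Measurements}
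\label{sec:back}

We now measure the position of an object with state $(q,p)\in\R^s\times\R^s$. A \emph{measurement} consists of a symplectomorphism $\Phi$ of $\R^{2s}\times\R^{2n}$ and a smooth map $\varphi:\R^{2n}\to\R^s$. The final state and the estimate are
\begin{equation*}
(q^+,p^+,z^+)=\Phi(q,p,z),\qquad\hat q=\varphi(z^+).
\end{equation*}
No form of the coupling is assumed. The error is $\hat q-q$, and the back action is $p^+-p$.

\begin{theorem}
\label{thm:back}
\begin{itemize}
\item[(a)] Fix a norm on $\R^s$. Let $\epsilon=\sup\|\hat q-q\|$ and $\eta=\sup\|p^+-p\|_*$, with suprema over all $(q,p)$ and $z\in\cB(r)$. Every measurement for which both are finite satisfies
\begin{equation*}
\epsilon\eta\geq\pi r^2/4.
\end{equation*}
The constant is the best possible for every norm.
\item[(b)] If $\varphi$ is a readout, then for every $\kappa>0$,
\begin{equation*}
\sup_{(q,p),\ z\in\cP(r)}\big(\kappa|\hat q-q|^2+\kappa^{-1}|p^+-p|^2\big)\geq sr^2,
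\end{equation*}
and some measurement gives equality.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $v,w$ with $\|v\|_*=\|w\|=v^Tw=1$. The two components of $A=(v^Tq,w^Tp)$ have bracket one. For $\epsilon_1>\epsilon$ and $\eta_1>\eta$, give $\R^2$ the norm $\max(|e_1|/\epsilon_1,|e_2|/\eta_1)$. Then $\theta=1/(\epsilon_1\eta_1)$ in Proposition~\ref{prop:nu}(b). The function $f=(v^T\hat q,w^Tp^+)$ differs from $A$ by at most one in this norm.

Fix $\sigma$. Proposition~\ref{prop:readout}(a) involves only a compact set of initial states, which does not depend on $f$. We can therefore replace $v^T\varphi$ by a compactly supported function on $\R^{2n}$ without changing $f$ on that set. This function and $w^Tp$ depend on different factors of the phase space, so they commute, and both have complete flows. Hence $f$ becomes a readout, and
\begin{equation*}
1\geq r\sqrt{\frac{\pi}{4\epsilon_1\eta_1}}-\frac{cr}\sigma.
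\end{equation*}
Let $\sigma\to\infty$, and then $\epsilon_1\to\epsilon$ and $\eta_1\to\eta$.

For sharpness, take $z=(a,b)\in\R^{2s}$, couple with the Hamiltonian $q^Tb$ for unit time, and read $\hat q=a^+$. This is von Neumann's measurement, and it gives
\begin{equation}
\hat q-q=a,\qquad p^+-p=-b.
\label{eq:vN}
\end{equation}
If we first apply the map given by (F4) and (F3) to $z$, we obtain $\epsilon\leq\alpha$ and $\eta\leq\beta$ for any $\alpha\beta>\pi r^2/4$.

(b) Apply Propositions~\ref{prop:readout}(a) and \ref{prop:nu}(a) to $f=(\hat q,p^+)$, $A=(q,p)$, and $W=\diag(\kappa I,\kappa^{-1}I)$. Here $\Theta=J$ and $\lambda_1=\cdots=\lambda_s=1$. Equality holds for (\ref{eq:vN}) preceded by $(a,b)\mapsto(a/\sqrt\kappa,\sqrt\kappa\,b)$.
\end{proof}

In part (a), the observer may inspect the whole final state of the device with infinite precision.

\begin{example}
An ideal amplifier with gain $g\neq0$ has two ports. Its output at the second port is $g$ times the input at the first, and its output at the first port is zero. Let $e^{(1)},e^{(2)}\in\R^N$ be the noise of a device at the two ports. Then $e^{(1)}$ is process noise acting on the source, and $e^{(2)}/g$ is measurement noise. Theorem~\ref{thm:linear} and (\ref{eq:temp}) give the sharp bound
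\begin{equation*}
\sup_{u,\ z\in\cP(r)}\frac1N\big(\kappa|e^{(2)}/g|^2+\kappa^{-1}|e^{(1)}|^2\big)\geq\frac{2T}\Omega.
\end{equation*}
As in \cite{SDD06}, the trade-off is independent of the gain. It now holds for every device.
\end{example}

\section{Hamiltonian Approximations of Nonlinear Systems}
\label{sec:nonlinear}

For a nonlinear system, the noise that can be tolerated may depend on the input. We describe it by a smooth, real, symmetric, positive definite matrix $R(u)$. We call $R$ \emph{causal} if each block $R_{jk}$ depends only on $u_1,\ldots,u_{\max(j,k)}$.

\begin{definition}
The pair $(G,R)$ is \emph{realizable} on $\cU\subset\R^d$ if, for every $\epsilon>0$ and all sufficiently small $r$, there is a device with
\begin{equation}
e(u,z)^TR(u)^{-1}e(u,z)\leq(1+\epsilon)r^2\quad\text{for all }u\in\cU,\ z\in\cB(r).
\label{eq:realizable}
\end{equation}
\end{definition}

\begin{theorem}
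\label{thm:nonlinear}
Let $G$ and $R$ be smooth and causal, and let $\cU\subset\R^d$ be open and bounded. Then $(G,R)$ is realizable on $\cU$ if and only if
\begin{equation}
R(u)+i\big(G'(u)-G'(u)^T\big)\geq0\quad\text{for all }u\in\cU.
\label{eq:lmi}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The device in (\ref{eq:realizable}) may depend on $r$ and be strongly nonlinear on the scale $r$. The necessity of (\ref{eq:lmi}) therefore does not follow by linearizing the device. Sufficiency shows that no further condition links different trajectories, although the device does not know the input in advance.

\section{Random Initial States}
\label{sec:random}

We finally let the initial state have the Gibbs density, proportional to $e^{-U(z)/T}$, with $U$ as in (\ref{eq:energy}). The bound $\Omega$ is fixed, and the frequencies $\omega_j\leq\Omega$ are part of the design. The limits then disappear from the second moments, but they remain in the tails.

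\begin{theorem}
\label{thm:gibbs}
Let $G$ be a sampled causal linear system with $\Theta\neq0$.
\begin{itemize}
\item[(a)] For all $T>0$ and $\epsilon>0$, there is a device with $\mathbf E|e(u,z)|^2\leq\epsilon$ for all $u$. There is also a measurement with $\mathbf E(|\hat q-q|^2+|p^+-p|^2)\leq\epsilon$ for all $(q,p)$.
\item[(b)] For every fixed device, every norm, and every $\gamma>0$,
\begin{equation*}
\sup_u\,\liminf_{T\to0}\,T\log\mathbf P\big(\|e(u,z)\|>\gamma\big)\geq-\frac{\Omega\gamma^2}{2\nu_\cB(\Theta)^2}.
\end{equation*}
The constant is the best possible.
\item[(c)] Fix $T>0$ and a covariance matrix $S$. Consider devices for which $e(u,z)$ is Lipschitz in $z$, uniformly in $u$. There is such a device whose noise is centered Gaussian with covariance $S$ for every $u$ if and only if
\begin{equation}
S+i(T/\Omega)\Theta\geq0.
\label{eq:cov}
\end{equation}
\end{itemize}
\end{theorem}

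\begin{proof}
(a) We use an idea of Katok \cite{Katok}. Take two modes $z_1,z_2$ of frequency $\Omega$. Cut the square $[-M,M]^2$ in the $z_1$-plane into squares of diameter at most $\delta$, and shrink them slightly to disjoint closed squares $D_l$. First translate each box $D_l\times[-M,M]^2$ by $3Ml$ along one axis of the $z_2$-plane. Then translate it in the $z_1$-plane until it is centered at $z_1=0$. In each stage, the boxes sweep out disjoint compact subsets of $\{|z_1|<2M\}$. Translations have linear Hamiltonians, and we cut these off near the swept sets, with supports in $\{|z_1|<2M\}$.

The resulting Hamiltonian map gives $|z_1^+|\leq\delta$ on the boxes, and $|z_1^+|\leq\max(2M,|z_1|)$ on their complement $Z$. Hence
\begin{equation*}
\mathbf E|z_1^+|^2\leq\delta^2+\mathbf E\big[(4M^2+|z_1|^2)\mathbf 1_Z\big].
\end{equation*}
This is arbitrarily small if we take $\delta$ small and $M$ large, and then make the gaps between the squares thin. Apply this preparation to every mode of the device (\ref{eq:linmove}) or of the measurement (\ref{eq:vN}), with one auxiliary mode for each.

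(b) Let $r\nu_\cB(\Theta)>\gamma$. By Theorem~\ref{thm:linear}, there are $u$ and $z_0\in\cB(r)$ with $\|e(u,z_0)\|>\gamma$. The same inequality holds on a neighborhood of $z_0$, so the lower limit is at least $-U(z_0)\geq-\Omega r^2/2$. Conversely, if $r\nu_\cB(\Theta)<\gamma$, some device has $\|e\|\leq\gamma$ for all $u$ and $z\in\cB(r)$. With all $\omega_j=\Omega$, its failure probability is at most $\mathbf P(|z|>r)$, and $T\log\mathbf P(|z|>r)\to-\Omega r^2/2$. In both cases, let $r\to\gamma/\nu_\cB(\Theta)$.

(c) Suppose the device exists, and use the norm with $W=(S+\delta I)^{-1}$, $\delta>0$. For each $r$, Theorem~\ref{thm:linear} gives $u$ and $z_0\in\cB(r)$ with $\|e(u,z_0)\|\geq r\sqrt{\lambda_1}-1$. By the Lipschitz condition, $\|e\|\geq r\sqrt{\lambda_1}-O(1)$ on the unit ball around $z_0$. As $r\to\infty$, this ball has probability at least $\exp(-\Omega r^2/(2T)-O(r))$. Since $\|e\|^2$ is stochastically dominated by a chi-squared variable with $d$ degrees of freedom, the probability is also at most $\exp(-\lambda_1r^2/2+O(r))$. Thus $\lambda_1\leq\Omega/T$, which is (\ref{eq:cov}) for $S+\delta I$. Let $\delta\to0$.

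Conversely, (\ref{eq:cov}) lets us write $(\Omega/T)S+i\Theta=FF^*$. The real matrix $C=(\mathrm{Re}\,F\ \ \mathrm{Im}\,F)$ satisfies
\begin{equation}
FF^*=CC^T-iCJC^T.
\label{eq:factor}
\end{equation}
Hence the device (\ref{eq:linmove}), with all $\omega_j=\Omega$, has Gaussian noise $Cz$ with covariance $S$.
\end{proof}

The device in part (a) contains a refrigerator that works for most initial states. By Theorem~\ref{thm:linear}, no refrigerator works for all of them. If the device is chosen first and the distribution afterwards, the covariance inequality (\ref{eq:cov}) returns, with no stochastic assumption.

\begin{proposition}
Let $G$ be a sampled causal linear system, and let $r^2=2T/\Omega$. Suppose that the set $\{e(u,z):u\in\R^d,\ z\in\cP(r)\}$ of a device is bounded. Then its closure $\mathcal N$ carries a probability distribution whose covariance satisfies (\ref{eq:cov}).
\end{proposition}

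\begin{proof}
Let $\mathcal S_1$ consist of the matrices $S\geq0$ that are bounded above by the covariance of some distribution on $\mathcal N$. This set is compact. It is convex because covariance is concave under mixing. Let $\mathcal S_2$ be the closed convex set of real symmetric solutions of (\ref{eq:cov}). Its elements are positive semidefinite, and it is closed under adding positive semidefinite matrices. It suffices to show that the two sets meet.

If they do not, there is a symmetric $W$ with $\max_{\mathcal S_1}\Tr WS<\inf_{\mathcal S_2}\Tr WS$. Necessarily $W\geq0$, and after adding a small multiple of $I$ we have $W>0$. With $C$ from (\ref{eq:Copt}), the matrix $\frac12r^2CC^T$ lies in $\mathcal S_2$. The infimum is therefore at most $r^2\sum_j\lambda_j$.

Now take the smallest ball containing $\mathcal N$ in the norm given by $W$. A device can subtract a constant from $Y$, so the squared radius is at least $r^2\sum_j\lambda_j$ by Theorem~\ref{thm:linear}. The center of a smallest enclosing ball is a convex combination of points of $\mathcal N$ on its boundary. This combination is a distribution whose covariance $S$ has $\Tr WS$ equal to the squared radius, which is a contradiction.
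\end{proof}

\section{Conclusions}

We showed that imitating a dissipative system and measuring without disturbance are instances of one problem, the approximation of noncommuting observables by commuting ones. Symplectic rigidity limits the accuracy of this approximation for every finite-dimensional Hamiltonian device with an uncertain initial state. This gave exact worst-case noise levels for sampled linear systems, a sharp back-action relation, and a realizability criterion for sampled nonlinear systems with small uncertainty. The limits need no probability, and the corresponding mean-square limits for linear systems and measurements do not exist. We have not determined the exact limits for nonlinear systems at a fixed level of uncertainty, or for devices with a prescribed spectrum of unequal frequencies.

\appendix
\section{Proof of Theorem~\ref{thm:nonlinear}}
\label{app:proof}

We begin with necessity. Fix $u^0\in\cU$, and use the norm with $W=R(u^0)^{-1}$. Let $\lambda_1$ be the spectral radius of $W\Theta(u^0)$. Apply Proposition~\ref{prop:readout}(b) to (\ref{eq:key}), with $x_0=(u^0,0)$. For every device, it gives $z\in\cB(r)$ and $u$ with $|u-u^0|\leq cr^{2/3}$ such that $\|e(u,z)\|\geq r\sqrt{\lambda_1}-cr^{4/3}$. For small $r$ we have $u\in\cU$, and by continuity of $R$,
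\begin{equation*}
e(u,z)^TR(u)^{-1}e(u,z)\geq(\lambda_1-o(1))r^2,
\end{equation*}
uniformly over devices. Hence (\ref{eq:realizable}) implies $\lambda_1\leq1+\epsilon$ for every $\epsilon>0$. The inequality $\lambda_1\leq1$ is (\ref{eq:lmi}) at $u^0$.

For sufficiency, we construct for each $\epsilon$ one device that works for all small $r$. The matrix $(1+\epsilon/2)R(u)+i\Theta(u)$ is positive definite on the closure of $\cU$. Let $F(u)$ be its lower triangular Cholesky factor, and put $L=(\mathrm{Re}\,F\ \ \mathrm{Im}\,F)$. By (\ref{eq:factor}),
\begin{equation}
LL^T=(1+\epsilon/2)R,\qquad LJL^T=-\Theta\qquad\text{on }\cU.
\label{eq:L}
\end{equation}
The $k$th block row of a Cholesky factor is a smooth function of the leading principal submatrix with $k$ block rows, wherever that submatrix is positive definite. Since $R$ and $G$ are causal, the block row $L_k$ therefore depends only on $u_1,\ldots,u_k$. Using a cutoff in these variables, we extend it to a smooth function on $\R^{mk}$ that is unchanged on $\cU$.

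The device has the state $z=(a,b,\zeta)$. Here $a,b\in\R^d$ are conjugate, with blocks $a_k,b_k\in\R^m$, and $\zeta\in\R^{2d}$ consists of $d$ further modes. In the $k$th interval it makes three moves, in the order
\begin{align*}
h_1&=a_k^TL_k\zeta-\tfrac12a_k^TG'_{kk}a_k,\\
h_2&=u_k^Tb_k,\\
h_3&=-u_k^TG_k(a_1,\ldots,a_k),
\end{align*}
where $G'_{kj}=\partial G_k/\partial u_j$. In $h_1$, the matrices $L_k$ and $G'_{kk}$ are evaluated at $(a_1,\ldots,a_{k-1},u_k)$. In every move, $a$ and $\zeta$ are affine in time and $b$ is obtained by integration, so the flows are complete. The second move records the input, and the third responds to the record. The first move prepares the cancellation of the recording errors.

Let $z^0=(a^0,b^0,\zeta^0)$ be the initial state. We write $\simeq$ for equality up to $O(|z^0|^2)$ as $z^0\to0$, uniformly in $u\in\cU$. The block $a_j$ changes only in the second move of the $j$th interval, when it becomes $u_j+a_j^0$. The matrices in $h_1$ are thus within $O(|z^0|)$ of their values at $u$, and in the formulas below they may be evaluated at $u$. No move before the $k$th interval involves $a_k$ or $b_k$, and only first moves change $\zeta$. At the start of the $k$th interval we therefore have
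\begin{equation*}
a_k=a_k^0,\qquad b_k=b_k^0,\qquad\zeta\simeq\zeta^0+\sum_{j<k}JL_j^Ta_j^0.
\end{equation*}

The first move is quadratic in $(a_k,\zeta)$, so it contributes $O(|z^0|^2)$ to $Y_k$. During this move,
\begin{equation*}
\dot\zeta=JL_k^Ta_k^0,\qquad-\dot b_k=L_k\zeta-\tfrac12\big(G'_{kk}+(G'_{kk})^T\big)a_k^0.
\end{equation*}
Integrating and using (\ref{eq:L}), we find that after the move
\begin{align*}
-b_k&\simeq-b_k^0+L_k\zeta^0-\sum_{j<k}\Theta_{kj}a_j^0-\tfrac12\Theta_{kk}a_k^0-\tfrac12\big(G'_{kk}+(G'_{kk})^T\big)a_k^0\\
&=-b_k^0+L_k\zeta^0-\sum_{j\leq k}G'_{kj}a_j^0.
\end{align*}
The second move adds this value of $-b_k$ to $Y_k$. The third move adds
\begin{equation*}
G_k(u_1+a_1^0,\ldots,u_k+a_k^0)\simeq G_k(u)+\sum_{j\leq k}G'_{kj}a_j^0.
\end{equation*}
The terms in $a^0$ cancel, and we are left with $e\simeq L(u)\zeta^0-b^0$.

Finally, precede all moves by the map $(a,b)\mapsto(a/\delta,\delta b)$, which is generated by the move $-(\log\delta)\,a^Tb$. For fixed $\delta>0$, the noise becomes
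\begin{equation*}
e=L(u)\zeta^0-\delta b^0+O(|z^0|^2).
\end{equation*}
Its linear part is $C(u)z^0$ with $CC^T=(1+\epsilon/2)R+\delta^2I$. Choose $\delta$ such that $\delta^2I\leq\epsilon R/4$ on $\cU$. Then, for $u\in\cU$ and $z^0\in\cB(r)$,
\begin{equation*}
e^TR(u)^{-1}e\leq(1+3\epsilon/4)r^2+O(r^3),
\end{equation*}
which gives (\ref{eq:realizable}) for all small $r$. \qed

\end{document}
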